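\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ang}{\mathrm{Ang}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\begin{document}
\begin{frontmatter}

\title{The Null Distribution of the Projection-Averaging Test for Generalized Functional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The projection-averaging statistic $T_n$ of Chen et al.\ (2025) checks a generalized functional linear model using the residuals of a penalized fit. Its null limit was stated to be a centered normal law. We show that no normalization gives this limit, and we determine the null law under weaker assumptions. Up to a constant, $nT_n$ behaves as the squared norm of a fixed Gaussian element plus a drift that depends only on the curves. The number of principal components may grow at any rate. For Gaussian predictors the effective dimension of the fit may be $o(n/\log^2n)$, whereas the earlier range ended below $n^{1/2}$. The drift has one term due to the penalty and one due to the curvature of the link. Both vanish for a roughness penalty with parameter $1/n$. The limit is then a weighted chi-square law, a multiplier bootstrap is valid, and the test detects alternatives at distance $n^{-1/2}$. For undersmoothed logistic regression on a Gaussian predictor, this limit holds exactly when the effective dimension is $o(n^{1/2})$. Well above that threshold, $T_n$ is normal after a diverging centering.
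\end{abstract}

\begin{keyword}
Generalized functional linear models\sep Model checking\sep Projection averaging\sep Effective dimension\sep Efron--Stein inequality
\end{keyword}
\end{frontmatter}

\section{Introduction}

Curves are now routinely recorded as covariates. A standard way to relate a curve $X\in L^2[0,1]$ to a scalar outcome $Y$ is the generalized functional linear model (GFLM) of James (2002) and M\"uller and Stadtm\"uller (2005),
\begin{equation}\label{model}
\E(Y\mid X)=F\{\eta_0(X)\},\qquad \eta_0(X)=\alpha_0+\int_0^1X(t)\beta_0(t)\,dt,
\end{equation}
with known $F$. We fit it by the penalized method of Shang and Cheng (2015). Let $H^m$ be the Sobolev space of order $m\ge0$ on $[0,1]$, with $H^0=L^2$. The hypothesis under test is
\[
H_0:\ \text{\eqref{model} holds almost surely for some }\theta_0=(\alpha_0,\beta_0)\in\mathcal H=\mathbb R\times H^m .
\]

For vector covariates, omnibus checks can be built from residual-marked empirical processes (Stute, 1997). Escanciano (2006) averaged such processes over all projections and obtained a closed form in terms of angles; see also Kim et al.\ (2020). Tan and Zhu (2019) studied model checks with a diverging number of covariates. In that setting likelihood expansions meet a barrier at dimension $n^{1/2}$ (Portnoy, 1988), where two-step estimators acquire a first-order bias (Cattaneo et al., 2019).

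For the functional linear model, Garc\'ia-Portugu\'es et al.\ (2014) averaged over projections but did not derive a limit law. Cuesta-Albertos et al.\ (2019) used random projections, and their tightness argument assumes that the slope is estimated at rate $n^{-1/2}$. Another line of work changes the statistic so that it is orthogonal to the nuisance parameter (Bickel et al., 2006; Sancetta, 2022). The closest recent result of this kind is due to Escanciano (2026). He obtains Gaussian quadratic limits for cross-fitted kernel statistics, assuming product rates and a negligible second-order bias. His sufficient condition for the latter is an estimation error $o_P(n^{-1/4})$. These results do not describe a statistic computed from ordinary penalized residuals.

For the GFLM, Li et al.\ (2024) proposed a projection-based diagnostic, and Chen et al.\ (2025) introduced the $U$-statistic $T_n$ studied here. Let $p$ be the number of principal components in $T_n$, and let $d_\lambda$ be the effective dimension of the fit with penalty parameter $\lambda$. Theorem~1 of Chen et al.\ (2025) states that a deterministic multiple of $T_n$ converges to $N(0,1)$ under $H_0$, at the rate $n/d_\lambda$. It requires $p=o(n^{1/4})$ and conditions that force $d_\lambda=o(n^{1/2}/\log^2n)$.

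We show that this conclusion is incorrect, and replace it by an expansion at the rate $n$. The expansion holds under all of their conditions, with no upper bound on $p$. For Gaussian predictors it holds whenever $d_\lambda=o(n/\log^2n)$, so it allows estimators that converge far more slowly than $n^{-1/4}$. It separates $T_n$ into a Gaussian fluctuation, which is the same for every penalty, and a drift. We compute the drift and find a sharp transition at $d_\lambda\asymp n^{1/2}$, caused by the nonlinearity of $F$. The main proof uses no Bahadur representation. It bounds the fluctuation of the residual process around its conditional mean, however large that mean is. This strategy is known for Gaussian data (Koltchinskii and Zhilova, 2021). To cover discrete responses, we bound in operator norm the matrix of all one-observation changes of the fit.

Section~\ref{s2} defines the statistic and the estimator. Section~\ref{s3} gives the null asymptotics. Section~\ref{s4} treats resampling and local power, and Section~\ref{s5} lists what remains open. All proofs are in the Appendix.

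\section{Testing the model by projection averaging}\label{s2}

\subsection{The test statistic and its feature map}

Let $(X_i,Y_i)$, $i\le n$, be i.i.d.\ copies of $(X,Y)$, and let $\hat P$ be the projection on the first $p$ sample principal components. For $r\in\mathbb R^n$, with Euclidean norm $|r|$, put
\[
T_n(r)=\frac1{n(n-1)(n-2)}\sum_{i,j,k\ \mathrm{distinct}}r_ir_j\,\Ang\{\hat P(X_i-X_k),\hat P(X_k-X_j)\},
\]
where $\Ang$ is the angle between two vectors. The statistic of Chen et al.\ (2025) is $T_n=T_n(\hat e)$, where $\hat e$ is the vector of residuals.

Fix an orthonormal basis $(\psi_l)$ of $L^2[0,1]$ and independent standard normal variables $\zeta=(\zeta_l)$. Set $W(u)=\sum_l\zeta_l\langle u,\psi_l\rangle$ and $\varphi(u)=\sqrt{2\pi}\,1\{W(u)\le0\}$. The bivariate normal orthant formula gives
\[
\E_\zeta\{\varphi(u)\varphi(v)\}=\Ang(u,-v),\qquad u,v\ne0 .
\]
We take this as the definition of the angle when a vector is zero. Let $X'$ be a copy of $X$ and $U$ a uniform variable, with $\zeta$, $X'$, $U$ and the data independent. Let $\mathcal K$ be the Hilbert space of square integrable functions of $(\zeta,X',U)$, and define $\Phi(x)=\varphi(x-X')\in\mathcal K$. If the law of $X$ has no atoms, then $\|\Phi(x)\|^2=\pi$.

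\begin{lem}\label{L1}
Suppose that the law of $X$ has no atoms, that $\E\|X\|^2<\infty$, and that $p$ depends only on the curves $X_1,\dots,X_n$ and tends to infinity in probability.

(a) There are $\hat\Phi_1,\dots,\hat\Phi_n\in\mathcal K$, depending only on the curves, with $\|\hat\Phi_i\|^2\le2\pi$ and $n^{-1}\sum_i\|\hat\Phi_i-\Phi(X_i)\|^2\pto0$. With $\xi_n(r)=n^{-1/2}\sum_ir_i\hat\Phi_i$, they satisfy, uniformly in $r$,
\begin{equation}\label{UV}
\frac{(n-1)(n-2)}{n}T_n(r)=\|\xi_n(r)\|^2-\frac1n\sum_ir_i^2\|\hat\Phi_i\|^2+O\Big(\frac{|r|\,\|\xi_n(r)\|}{n}+\frac{|r|^2}{n^2}\Big).
\end{equation}

(b) If $\E|g(X)|<\infty$ and $\E\{g(X)\Phi(X)\}=0$, then $g(X)=0$ almost surely.
\end{lem}

\subsection{Estimation of parameters}

For $\theta=(\alpha,\beta)$ write $\eta_\theta(x)=\alpha+\int x\beta$ and $J(\theta,\theta)=\int(\beta^{(m)})^2$. Let $b$ be an antiderivative of $F$. The estimator $\hat\theta$ maximizes
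\[
\frac1n\sum_i\big[Y_i\eta_\theta(X_i)-b\{\eta_\theta(X_i)\}\big]-\frac\lambda2J(\theta,\theta)
\]
over $\mathcal H$, and $\hat e_i=Y_i-F\{\eta_{\hat\theta}(X_i)\}$. We will see that $\hat\theta$ exists and is unique with probability tending to one. Put $e=Y-F\{\eta_0(X)\}$ and $B=F'\{\eta_0(X)\}$. Let $\mathcal A$ be the closure in $L^2(P)$ of $\{\eta_\theta(X):\theta\in\mathcal H\}$.

\begin{assumption}\label{A1}
$F'>0$, and $F'$, $F''$, $F'''$ are bounded. For some constant $C_0$, almost surely, $\E(e^2\mid X)>0$ and $\E\{\exp(e^2/C_0)\mid X\}\le2$.
\end{assumption}

\begin{assumption}\label{A2}
The law of $X$ has no atoms and $\E\|X\|^2<\infty$. The variable $\int X\beta$ is nondegenerate for every nonzero polynomial $\beta$ of degree below $m$. For some $M$, $\E f^4\le M(\E f^2)^2$ for all $f\in\mathcal A$.
\end{assumption}

Let $V(\theta,\tilde\theta)=\E\{B\eta_\theta(X)\eta_{\tilde\theta}(X)\}$. This form is positive definite on the finite-dimensional null space of $J$. Hence $V+\lambda J$ is an inner product on $\mathcal H$, equivalent for each $\lambda>0$ to the usual one. As in Shang and Cheng (2015), we equip $\mathcal H$ with it. Define $z=z(X)\in\mathcal H$ by $\langle z,\theta\rangle=\eta_\theta(X)$. The operators
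\[
\mathsf V=\E(Bz\otimes z),\qquad \mathsf P=I-\mathsf V
\]
represent $V$ and $\lambda J$. Here $(u\otimes v)w=\langle v,w\rangle u$. Let $1=\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $V$ relative to $V+J$. Without changing $\eta_0(X)$, we take $\theta_0$ orthogonal to the null space of $V$ with respect to $V+J$. The effective dimension, the penalization bias and the maximal leverage are
\[
d_\lambda=\tr\,\mathsf V=\sum_j\frac{\nu_j}{\nu_j+\lambda(1-\nu_j)},\qquad a_\lambda=\|\mathsf P\theta_0\|,\qquad \ell_n=\frac1n\E\max_{i\le n}\|z(X_i)\|^2 .
\]

\begin{assumption}\label{A3}
The number $p$ is as in Lemma~\ref{L1}. The penalty parameter is nonrandom, $\lambda\downarrow0$, and $\ell_n\log^2n\to0$.
\end{assumption}

\begin{lem}\label{L2}
Let Assumptions \ref{A1} and \ref{A2} hold.

(a) $\E f^2\le C\,\E(Bf^2)$ for all $f\in\mathcal A$, and $\E\|z\|^4\le Cd_\lambda^2$.

(b) As $\lambda\to0$, $a_\lambda=o(\lambda^{1/2})$ and $d_\lambda=o(\lambda^{-1/(2m+1)})$.

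(c) $\ell_n\le Cd_\lambda/\sqrt n$. If the $L^q$ and $L^2$ norms are equivalent on $\mathcal A$ for some $q>4$, then $\ell_n\le Cd_\lambda n^{2/q-1}$. If $X$ is Gaussian, then $\ell_n\le C(d_\lambda+\log n)/n$.
\end{lem}

\begin{remark}\label{R1}
Assumptions 1--5 of Chen et al.\ (2025) imply ours, given the absence of ties and the divergence of $p$ that their construction presupposes. They use a canonical exponential family with $b''$ bounded. In such a family the errors are uniformly sub-Gaussian, so the cumulants $F''$ and $F'''$ are bounded. Their Assumptions 1(b), 2 and 4 give the moment and nondegeneracy conditions of Assumption~\ref{A2}. Their Assumption 3 gives $\nu_j\asymp j^{-2k}$, and hence $d_\lambda\asymp1/h$ with $h=\lambda^{1/(2k)}$. Their Assumption 5 then gives $d_\lambda\log^2n=o(\sqrt n)$, so Lemma~\ref{L2}(c) applies.

We do not need their conditions on eigenvalues, eigenfunctions or exponential moments of $\|X\|$. Nor do we need their lower bound on $B$, which excludes logistic regression on a Gaussian predictor with a nonzero slope.
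\end{remark}

\section{Asymptotic properties}\label{s3}

Let $\Pi$ be the orthogonal projection on $\mathcal A$ for the inner product $\E(Bfg)$, and write $g^\perp=g-\Pi g$. We apply $\Pi$ to $\mathcal K$-valued functions coordinate by coordinate. By Lemma~\ref{L2}(a), $\E\|\Phi^\perp(X)\|^2<\infty$. Put
\[
\tau=\pi\,\E e^2,\qquad G_n=n^{-1/2}\sum_ie_i\Phi^\perp(X_i).
\]
Under $H_0$, $G_n$ converges in law to a centered Gaussian element $G$ of $\mathcal K$ with covariance $\E(e^2\Phi^\perp\otimes\Phi^\perp)$. Its law depends on neither $\lambda$ nor $p$.

\begin{thm}\label{T1}
Let Assumptions \ref{A1}--\ref{A3} and $H_0$ hold. Then $G$ is not identically zero, and there is a drift $D_n\in\mathcal K$, depending only on the curves, such that
\begin{equation}\label{main}
\xi_n(\hat e)=G_n+D_n+o_P(1),\qquad nT_n=\|\xi_n(\hat e)\|^2-\tau+o_P(1).
\end{equation}

(a) If $D_n\pto D$ for a fixed $D\in\mathcal K$, then $nT_n\dto\|G+D\|^2-\tau$.

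(b) If $D_n/c_n\pto u$ for constants $c_n\to\infty$ and a fixed $u\in\mathcal K$, then
\[
\frac{nT_n-\|D_n\|^2}{2c_n}\dto N\big(0,\E\{e^2\langle\Phi^\perp,u\rangle^2\}\big).
\]

(c) There are no constants $s_n>0$ for which $nT_n/s_n\dto N(0,1)$.
\end{thm}

\begin{remark}
By Remark~\ref{R1}, part (c) contradicts Theorem~1 of Chen et al.\ (2025). The obstruction is visible for binary responses without ties. For each $k$, the sum over $i\ne j$ in $T_n$ is a squared norm minus its diagonal, so $T_n\ge-\pi/(n-2)$ in every sample. Thus $T_n$ cannot have a centered normal limit on any scale larger than $1/n$.
\end{remark}

We next identify the drift. Let $q_\lambda=\langle z,\Gamma z\rangle$ with $\Gamma=\E(e^2z\otimes z)$. To first order, $q_\lambda/n$ is the variance of the fitted index at $X$. Put $\kappa_n=\sqrt n\,a_\lambda+d_\lambda/\sqrt n$.

\begin{thm}\label{T2}
Under the conditions of Theorem~\ref{T1},
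\begin{equation}\label{drift}
D_n=\sqrt n\,\E\{B\,\eta_{\mathsf P\theta_0}(X)\,\Phi(X)\}-\frac1{2\sqrt n}\E\big[F''\{\eta_0(X)\}\,q_\lambda\,\Phi^\perp(X)\big]+o_P(1+\kappa_n).
\end{equation}
The first term is $O(\sqrt n\,a_\lambda)$ and the second is $O(d_\lambda/\sqrt n)$.
\end{thm}

The first term is caused by shrinkage, and undersmoothing removes it. The second is caused by the curvature of $F$. It is absent in the linear model, and its bound grows with undersmoothing. For a roughness penalty, one choice of $\lambda$ removes both terms for every design and every slope.

\begin{cor}\label{C1}
Let Assumptions \ref{A1} and \ref{A2} and $H_0$ hold, let $p$ be as in Lemma~\ref{L1}, and take $m\ge1$ and $\lambda=1/n$. Then Assumption~\ref{A3} holds, $\kappa_n\to0$, and
\[
nT_n\dto\sum_j\omega_j\chi_j^2-\tau .
\]
Here $\omega_j$ are the eigenvalues of the covariance of $G$, and $\chi_j^2$ are independent chi-square variables with one degree of freedom. The same limit holds for any $m$ and $\lambda$ for which Assumption~\ref{A3} holds and $\kappa_n\to0$.
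\end{cor}

The next result shows that the condition $d_\lambda=o(\sqrt n)$ is sharp, and describes what happens beyond it.

\begin{cor}\label{C2}
Let $Y$ be binary, let $F$ be the logistic function, and let $H_0$ hold with $\eta_0(X)$ nondegenerate. Let $X$ be Gaussian and satisfy Assumption~\ref{A2}, with $\nu_j\asymp j^{-2k}$ for some $k>1/2$. Let $p$ be as in Lemma~\ref{L1}. Suppose that $n\lambda=O(1)$ and $nh/\log^2n\to\infty$, where $h=\lambda^{1/(2k)}$. Put
\[
c_n=\frac{\tr(\mathsf V^2)}{\sqrt n}\asymp\frac1{h\sqrt n},\qquad u=-\frac{\E[F''\{\eta_0(X)\}\Phi^\perp(X)]}{2\,\E B}.
\]
Then $u\ne0$, and the following hold.

(a) $nT_n\dto\|G\|^2-\tau$ if and only if $nh^2\to\infty$.

(b) If $c_n\to c\in(0,\infty)$, then $nT_n\dto\|G+cu\|^2-\tau$.

(c) If $nh^2\to0$, then $nT_n/c_n^2\pto\|u\|^2$, and the normal limit of Theorem~\ref{T1}(b) holds with positive variance.
\end{cor}

\begin{remark}
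All three regimes occur with the ridge penalty, $m=0$, and $\lambda=1/n$. If the covariance eigenvalues of $X$ are of order $j^{-2k}$, then so are the $\nu_j$, by Lemma~\ref{L2}(a) and the min-max principle. Hence $nh^2=n^{1-1/k}$. The limit is the central one for $k>1$ and is normal for $1/2<k<1$. Brownian motion has $k=1$ and lies on the boundary.
\end{remark}

\section{Resampling procedure}\label{s4}

The following multiplier scheme applies to continuous and discrete responses alike. It resamples the linearized residuals, so it needs no artificial responses.

\begin{alg}\label{alg}\upshape
Fix a level $\gamma\in(0,1)$.

\textbf{Step 1.} Fit the model, and compute $T_n$ and $\hat B_i=F'\{\eta_{\hat\theta}(X_i)\}$.

\textbf{Step 2.} Draw independent uniform signs $\varsigma_1,\dots,\varsigma_n$, and let $\theta^*$ minimize
\[
\frac1n\sum_i\Big\{\frac12\hat B_i\eta_\theta(X_i)^2-\varsigma_i\hat e_i\eta_\theta(X_i)\Big\}+\frac\lambda2J(\theta,\theta).
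\]

\textbf{Step 3.} Put $e_i^*=\varsigma_i\hat e_i-\hat B_i\eta_{\theta^*}(X_i)$ and $T_n^*=T_n(e^*)$.

\textbf{Step 4.} Reject $H_0$ if $T_n$ exceeds the $(1-\gamma)$ quantile of $T_n^*$ given the data.
\end{alg}

Let $t_\gamma$ be the $(1-\gamma)$ quantile of $\|G\|^2$, and put $\varpi(D)=P(\|G+D\|^2>t_\gamma)$.

\begin{thm}\label{T3}
Let Assumptions \ref{A1}--\ref{A3} hold at $\theta_0$, and suppose that $\kappa_n=O(1)$ or that $F$ is bounded.

(a) Under $H_0$, the conditional law of $nT_n^*$ converges weakly, in probability, to the law of $\|G\|^2-\tau$. The rejection probability tends to $\varpi(D)$ if $D_n\pto D$, and to one if $\|D_n\|\pto\infty$. Moreover, $\varpi(0)=\gamma$, and $\varpi(D)>\gamma$ for $D\ne0$.

(b) Suppose that $\kappa_n\to0$. Let $Y$ given $X$ have density $\exp[\{y\eta-b(\eta)\}/\phi]$ with respect to a fixed measure, where $\eta=\eta_0(X)+n^{-1/2}\delta(X)$ and $\delta$ is bounded. Then the rejection probability tends to $\varpi\{\E(B\delta\Phi^\perp)\}$. This exceeds $\gamma$ if and only if $\delta\notin\mathcal A$.
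\end{thm}

In the setting of Corollary~\ref{C1}, the test therefore has asymptotic level $\gamma$. It detects, at the parametric rate, every bounded direction that is not tangent to the model.

\section{Discussion}\label{s5}

The tuning of the fit affects the null law of $T_n$ only through the drift. The penalty should therefore be chosen to make the drift vanish, and $\lambda=1/n$ does this for every roughness penalty. When the drift does not vanish, Theorem~\ref{T1} still gives the null law. We have not shown how to estimate a diverging drift accurately enough to use that law for calibration.

Our results do not cover a penalty selected from the responses, or an effective dimension proportional to $n$. Like the assumptions of Chen et al.\ (2025), ours exclude the Poisson link, whose derivative is unbounded. We report no simulations.

\appendix
\section{Proofs}

Throughout, $C$ is a constant that does not depend on $n$. The symbols $\E_X$ and $P_X$ denote conditioning on the curves. For operators and matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\HS}$ the Hilbert--Schmidt norm.

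\subsection{Proofs of Lemmas \ref{L1} and \ref{L2}}

\begin{proof}[Proof of Lemma~\ref{L1}]
(a) The empirical law of the curves converges almost surely to the law of $X$ in the Wasserstein distance of order one. An optimal coupling can be chosen measurably (Villani, 2009, Corollary 5.22). It gives an index $k^*$, a function of $(X',U)$ and the curves, which is uniform on $\{1,\dots,n\}$ given the curves and satisfies $\E_X\|X_{k^*}-X'\|\to0$. Put $\hat\Phi_i=\varphi\{\hat P(X_i-X_{k^*})\}$.

Let $i^*$ be an independent uniform index, $u=X_{i^*}-X'$ and $\hat u=\hat P(X_{i^*}-X_{k^*})$. Let $P_l$ project on $\psi_1,\dots,\psi_l$. On $\{p\ge l\}$, the optimality of principal components gives
\[
\E_X\|(I-\hat P)(X_{i^*}-X_{k^*})\|^2\le\frac2n\sum_i\|(I-P_l)X_i\|^2 .
\]
Letting $n\to\infty$ and then $l\to\infty$, we get $\|u-\hat u\|\pto0$. The law of $u$ is that of $X_1-X_2$ and has no mass at zero, so $\Ang(u,\hat u)\pto0$. The quantity $\E_\zeta\{\varphi(u)-\varphi(\hat u)\}^2$ is at most $2\pi$, and it equals $2\Ang(u,\hat u)$ when both vectors are nonzero. Bounded convergence gives the first claim.

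Write $\varphi_{ik}=\varphi\{\hat P(X_i-X_k)\}$. Summing $r_ir_j\E_\zeta(\varphi_{ik}\varphi_{jk})$ over all triples gives
\[
\sum_k\E_\zeta\Big(\sum_ir_i\varphi_{ik}\Big)^2=n^2\|\xi_n(r)\|^2 .
\]
The triples with $i=j$ contribute $n\sum_ir_i^2\|\hat\Phi_i\|^2$. Those with $i=k\ne j$ contribute $\sum_kr_k\E_\zeta(\varphi_{kk}\sum_jr_j\varphi_{jk})-2\pi|r|^2$. By the Cauchy--Schwarz inequality, the first sum here is at most $\sqrt{2\pi}\,n|r|\|\xi_n(r)\|$ in absolute value. The triples with $j=k\ne i$ contribute the same. Dividing by $n^2$ gives \eqref{UV}.

(b) This is the usual argument for projection tests. For almost every $\zeta$, the function $H(s)=\E[g(X)1\{W(X)\le s\}\mid\zeta]$ vanishes for almost every $s$ under the conditional law of $W(X)$. That law dominates the signed measure $dH$.

Fix $s$, and let $s'=\sup\{t\le s:H(t)=0\}$. If the supremum is attained, then $(s',s]$ is a null set, so $H(s)=0$. Otherwise $H(s'-)=0$ and $[s',s]$ is a null set, with the same conclusion. The case $s'=-\infty$ is similar. Hence $H\equiv0$ and $\E\{g(X)e^{\mathrm iW(X)}\mid\zeta\}=0$.

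Multiply by $e^{-\mathrm iW(y)}$ and average over $\zeta$. This gives $\E\{g(X)e^{-\|X-y\|^2/2}\}=0$ for all $y$. The finite signed measure $g(x)e^{-\|x\|^2/2}P(dx)$ thus has zero Laplace transform, and so it is zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
(a) The Paley--Zygmund inequality gives $P(f^2\ge\E f^2/2)\ge1/(4M)$. Choose $c>0$ with $P(B<c)\le1/(8M)$. Then $\E(Bf^2)\ge c\,\E f^2/(16M)$. Let $(u_l)$ be an orthonormal basis of $\mathcal H$. If the $L^q$ and $L^2$ norms are equivalent on $\mathcal A$, Minkowski's inequality gives
\begin{equation}\label{mink}
(\E\|z\|^q)^{2/q}\le\sum_l(\E|\langle z,u_l\rangle|^q)^{2/q}\le C\sum_l\E(B\langle z,u_l\rangle^2)=Cd_\lambda .
\end{equation}
Take $q=4$.

(b) Let $t_j$ be the coordinates of $\theta_0$ in an eigenbasis of $V$ that is orthonormal for $V+J$. Then
\[
\frac{a_\lambda^2}{\lambda}=\sum_{j:\nu_j>0}t_j^2\,\frac{\lambda(1-\nu_j)^2}{\nu_j+\lambda(1-\nu_j)}\to0
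\]
by dominated convergence.

The embedding of $\mathcal H$, normed by $V+J$, in $\mathbb R\times L^2$ has singular values $O(j^{-m})$. On $\mathbb R\times L^2$, the form $V$ is given by a trace class operator, whose eigenvalues are $o(1/j)$. The product inequality for singular values gives $\nu_j=o(j^{-2m-1})$. Finally, $d_\lambda\le\sum_j\min(1,\nu_j/\lambda)$ for $\lambda\le1$.

(c) The first two bounds follow from \eqref{mink}, because $n\ell_n\le(n\E\|z\|^q)^{2/q}$. If $X$ is Gaussian, so is $z$. By (a), $\|\E(z\otimes z)\|\le C$, and Gaussian concentration of $\|z\|$ gives the third bound.
\end{proof}

\subsection{Preliminary estimates}

Write $\eta_i=\eta_0(X_i)$, $B_i=F'(\eta_i)$, $\Phi_i^\perp=\Phi^\perp(X_i)$, $z_i=z(X_i)$, $w_i=n^{-1/2}z_i$ and $\bar w=\max_i\|w_i\|$. Note that $d_\lambda\le Cn\ell_n=o(n)$. Fix $\epsilon_n\to0$ with $\lambda+\ell_n\log^2n=o(\epsilon_n^3)$, and let $\mathcal B=\{v\in\mathcal H:\|v\|\le\epsilon_n\sqrt n\}$. For $v\in\mathcal B$ define
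\begin{gather*}
B_i(v)=F'(\eta_i+\langle w_i,v\rangle),\qquad \mathsf A(v)=\sum_iB_i(v)\,w_i\otimes w_i+\mathsf P,\\
H_{ij}(v)=\langle w_i,\mathsf A(v)^{-1}w_j\rangle,\qquad \tilde\Phi_j(v)=\hat\Phi_j-\sum_iB_i(v)H_{ij}(v)\hat\Phi_i .
\end{gather*}
With $\mathbf B(v)=\mathrm{diag}\{B_i(v)\}$ and $\mathbf H(v)=\{H_{ij}(v)\}$, we have
\begin{equation}\label{adj}
\xi_n\big[\{I-\mathbf B(v)\mathbf H(v)\}r\big]=n^{-1/2}\sum_jr_j\tilde\Phi_j(v).
\end{equation}
Also put
\[
\mathsf C=\E(B\Phi\otimes z),\qquad \mathsf C(v)=\frac1n\sum_iB_i(v)\hat\Phi_i\otimes z_i,\qquad \mathsf L(v)=\mathsf C-\mathsf C(v)\mathsf A(v)^{-1}.
\]

We use the following inequality of Rudelson (1999). For fixed vectors $u_1,\dots,u_n$ and independent signs $\varsigma_i$,
\[
\E\Big\|\sum_i\varsigma_iu_i\otimes u_i\Big\|\le C\sqrt{\log n}\,\max_i\|u_i\|\,\Big\|\sum_iu_i\otimes u_i\Big\|^{1/2}.
\]
It holds in any Hilbert space, since the vectors span at most $n$ dimensions. Let the $u_i$ now be independent random vectors, $S=\sum_iu_i\otimes u_i$ and $\delta=\log n\cdot\E\max_i\|u_i\|^2$. Symmetrization gives $\E\|S-\E S\|\le C(\delta\,\E\|S\|)^{1/2}$, and hence
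\begin{equation}\label{rud}
\E\|S-\E S\|\le C\{(\delta\|\E S\|)^{1/2}+\delta\}.
\end{equation}

\begin{lem}\label{L3}
Let Assumptions \ref{A1}--\ref{A3} hold.

(a) For bounded $g\ge0$, $\|\sum_ig(X_i)w_i\otimes w_i-\E\{g(X)z\otimes z\}\|\pto0$.

(b) If $\delta_n\to0$, then $\|\sum_ic_iw_i\otimes w_i\|\pto0$, uniformly over all $c$ with $|c_i|\le1$ and $n^{-1}\sum_i|c_i|\le\delta_n$.

(c) $\sup_{\mathcal B}\|\mathsf A(v)-I\|\pto0$ and $\sup_{\mathcal B}\|\mathsf L(v)\|_{\HS}\pto0$.

(d) $\tilde\Phi_j(v)=\Phi_j^\perp+\rho_j+\mathsf L(v)z_j$, where the $\rho_j$ depend only on the curves and $n^{-1}\sum_j\|\rho_j\|^2\pto0$.
\end{lem}

\begin{proof}
(a) Apply \eqref{rud}, using $\|\E(z\otimes z)\|\le C$ and $\ell_n\log n\to0$.

(b) Let $P_n$ be the empirical measure. For $\|v\|\le1$ and $L>0$,
\[
\sum_i|c_i|\langle w_i,v\rangle^2\le L^2\delta_n+P_n\langle z,v\rangle^2-P_n\min(\langle z,v\rangle^2,L^2).
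\]
By (a), the first average converges to its mean uniformly in $v$. For the second, symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) bound the expected uniform deviation by $CL(d_\lambda/n)^{1/2}\to0$. The two means differ by at most $\E\langle z,v\rangle^4/L^2\le C/L^2$. Let $n\to\infty$ and then $L\to\infty$.

(c) By (a), $\mathsf A(0)-I\pto0$, and with probability tending to one $\|\sum_iw_i\otimes w_i\|\le C$. On this event $n^{-1}\sum_i\{B_i(v)-B_i\}^2\le C\epsilon_n^2$ for all $v\in\mathcal B$. The first claim now follows from (b).

For any $g_i\in\mathcal K$,
\[
\Big\|\frac1n\sum_ig_i\otimes z_i\Big\|_{\HS}^2\le\Big\|\sum_iw_i\otimes w_i\Big\|\cdot\frac1n\sum_i\|g_i\|^2 .
\]
Take $g_i=B_i(v)\hat\Phi_i-B_i\Phi(X_i)$ and use Lemma~\ref{L1}(a). Moreover,
\[
\E\Big\|\frac1n\sum_iB_i\Phi(X_i)\otimes z_i-\mathsf C\Big\|_{\HS}^2\le\frac{Cd_\lambda}n .
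\]
Thus $\sup_{\mathcal B}\|\mathsf C(v)-\mathsf C\|_{\HS}\pto0$. Since $\mathsf V\le I$, we have $\|\mathsf C\|_{\HS}^2\le\E(B\|\Phi\|^2)\le C$. The second claim follows.

(d) The identity holds with $\rho_j=\{\hat\Phi_j-\Phi(X_j)\}+\{\Pi\Phi(X_j)-\mathsf Cz_j\}$. Let $g$ be one coordinate of $\Phi$. The corresponding coordinate of $\mathsf Cz$ is $\eta_{\theta_g}(X)$, where $\theta_g=\E(Bgz)$ minimizes $\E\{B(g-\eta_\theta)^2\}+\lambda J(\theta,\theta)$. Therefore
\[
\E\{B(\Pi g-\eta_{\theta_g})^2\}\le\inf_\theta\big[\E\{B(\Pi g-\eta_\theta)^2\}+\lambda J(\theta,\theta)\big].
\]
The right side tends to zero and is at most $\E(Bg^2)$. Dominated convergence over the coordinates and Lemma~\ref{L2}(a) give $\E\|\Pi\Phi-\mathsf Cz\|^2\to0$. Lemma~\ref{L1}(a) completes the proof.
\end{proof}

From now on we work on the event
\[
\Omega_n=\Big\{\Big\|\sum_iw_i\otimes w_i\Big\|\le C,\quad \bar w^2\log^2n\le\epsilon_n^3,\quad \mathsf A(v)\ge I/2\text{ on }\mathcal B\Big\}.
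\]
It depends only on the curves, and its probability tends to one. On it, $\|\mathbf H(v)\|\le C$.

By Lemma~\ref{L3}(d), for any numbers $a_j$,
\[
\frac1n\sum_ja_j^2\|\tilde\Phi_j(v)-\Phi_j^\perp\|^2\le\frac2n\sum_ja_j^2\|\rho_j\|^2+2\|\mathsf L(v)\|_{\HS}^2\Big\|\sum_ja_j^2w_j\otimes w_j\Big\| .
\]
Suppose that, given the curves, the $a_j$ are independent and uniformly sub-Gaussian; constants are allowed. Then $\E_X\max_ja_j^2\le C\log n$, and \eqref{rud} gives $\E_X\|\sum_ja_j^2w_j\otimes w_j\|\le C$. Hence
\begin{equation}\label{key}
\E_X\sup_{v\in\mathcal B}\frac1n\sum_ja_j^2\|\tilde\Phi_j(v)-\Phi_j^\perp\|^2\pto0 .
\end{equation}

We also use a standard conditional central limit theorem. Let $(U_i,Z_i)$ be i.i.d., with $U_i\in\mathcal K$, $\E\|U_i\|^2<\infty$ and $\E(U_i\mid Z_i)=0$. Then, almost surely, the law of $n^{-1/2}\sum_iU_i$ given the $Z_i$ converges to the centered Gaussian law with covariance $\E(U_1\otimes U_1)$. Indeed, the strong law gives the Lindeberg condition and the convergence of the conditional covariances and of their traces.

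\subsection{Proof of Theorem~\ref{T1}}

\emph{Step 1: localizing the estimator.} Write $\theta=\theta_0+n^{-1/2}v$. For a response vector $y$, the estimator minimizes a convex function of $v$ with gradient $\mathcal G(v)-s(y)$, where
\begin{gather*}
\mathcal G(v)=\sum_i\{F(\eta_i+\langle w_i,v\rangle)-F(\eta_i)\}w_i+\mathsf Pv,\\
s(y)=\sum_i\{y_i-F(\eta_i)\}w_i-s_0,\qquad s_0=\sqrt n\,\mathsf P\theta_0 .
\end{gather*}
The derivative of $\mathcal G$ is $\mathsf A(v)$, so the function is strongly convex on $\mathcal B$. Let $\hat v(y)$ be its minimizer over $\mathcal B$, and $\hat e(y)$ the corresponding residual vector. Strong convexity gives
\begin{equation}\label{lip}
\|\hat v(y)\|\le2\|s(y)\|,\qquad \|\hat v(y)-\hat v(y')\|\le2\|s(y)-s(y')\| .
\end{equation}
If $2\|s(y)\|<\epsilon_n\sqrt n$, the minimizer is interior. It then solves $\mathcal G(v)=s(y)$ and is the unique unconstrained minimizer.

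Now let $Y=(Y_1,\dots,Y_n)$, and let $Y'$ be an independent copy of $Y$ given the curves. Put $\varepsilon_j=Y_j'-Y_j$, and let $Y^{(j)}$ be $Y$ with $Y_j$ replaced by $Y'_j$. Put $s_e=\sum_ie_iw_i$. Expanding in an orthonormal basis and using Minkowski's inequality and the sub-Gaussian moment bound, we get
\[
(\E_X\|s_e\|^{2q})^{1/q}\le Cq\sum_i\|w_i\|^2\le Cqn\bar w^2,\qquad q\ge1.
\]
Take $q=4\log n$. For a large constant $L$, the event
\[
\mathcal E=\Big\{\|s_e\|^2\le Ln\epsilon_n^3,\quad \max_j\varepsilon_j^2\le L\log n\Big\}
\]
then satisfies $P_X(\mathcal E^c)\le Cn^{-4}$. By Lemma~\ref{L2}(b), $\|s_0\|^2=o(n\epsilon_n^3)$. Hence, on $\mathcal E$ and for large $n$, the points $\hat v(Y)$ and $\hat v(Y^{(j)})$, $j\le n$, are all interior. In particular, $\hat e(Y)$ is the actual residual vector with probability tending to one. Define
\[
D_n=\E_X\,\xi_n\{\hat e(Y)\}\ \text{ on }\Omega_n,\qquad D_n=0\ \text{ otherwise}.
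\]

\emph{Step 2: the matrix of one-observation changes.} Work on $\mathcal E$. Write $\hat v=\hat v(Y)$ and $\hat\eta_i=\eta_i+\langle w_i,\hat v\rangle$. Define $n\times n$ matrices by $\mathbf E=\mathrm{diag}(\varepsilon_j)$ and
\[
U_{ij}=\langle w_i,\hat v(Y^{(j)})-\hat v\rangle,\qquad R_{ij}=F(\hat\eta_i+U_{ij})-F(\hat\eta_i)-F'(\hat\eta_i)U_{ij}.
\]
Then $|R_{ij}|\le CU_{ij}^2$. Subtracting the score equations for $Y^{(j)}$ and $Y$ gives
\[
\mathsf A(\hat v)\{\hat v(Y^{(j)})-\hat v\}=\varepsilon_jw_j-\sum_iR_{ij}w_i .
\]
Thus $\mathbf U=\mathbf H(\hat v)(\mathbf E-\mathbf R)$, and
\begin{equation}\label{Ubound}
\|\mathbf U\|\le C\big(\sqrt{\log n}+\|\mathbf R\|\big).
\end{equation}
By \eqref{lip}, each column of $\mathbf U$ has Euclidean norm at most $C\bar w\sqrt{\log n}$. Each row has Euclidean norm at most $\|\mathbf U\|$. The Schur test therefore gives
\[
\|\mathbf R\|\le\Big(\max_j\sum_i|R_{ij}|\cdot\max_i\sum_j|R_{ij}|\Big)^{1/2}\le C\bar w\sqrt{\log n}\,\|\mathbf U\| .
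\]
Insert \eqref{Ubound} and absorb the term containing $\|\mathbf R\|$ into the left side. For large $n$ this yields
\begin{equation}\label{Rbound}
\|\mathbf R\|\le C\bar w\log n\le C\epsilon_n^{3/2}.
\end{equation}

\emph{Step 3: the fluctuation.} Let
\[
\Psi(y)=\xi_n\{\hat e(y)\}-n^{-1/2}\sum_j\{y_j-F(\eta_j)\}\Phi_j^\perp ,
\]
so that $\E_X\Psi(Y)=D_n$. The Efron--Stein inequality (Boucheron et al., 2013, Theorem 3.1), applied to each coordinate, gives
\begin{equation}\label{ES}
\E_X\|\Psi(Y)-D_n\|^2\le\frac12\sum_j\E_X\|\Psi(Y^{(j)})-\Psi(Y)\|^2 .
\end{equation}
On $\mathcal E$, the vector $\hat e(Y^{(j)})-\hat e(Y)$ is the $j$th column of
\[
\mathbf E-\mathbf R-\mathbf B(\hat v)\mathbf U=\{I-\mathbf B(\hat v)\mathbf H(\hat v)\}(\mathbf E-\mathbf R).
\]
By \eqref{adj},
\[
\Psi(Y^{(j)})-\Psi(Y)=n^{-1/2}\Big[\varepsilon_j\{\tilde\Phi_j(\hat v)-\Phi_j^\perp\}-\sum_iR_{ij}\tilde\Phi_i(\hat v)\Big].
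\]
Hence, on $\mathcal E$,
\[
\sum_j\|\Psi(Y^{(j)})-\Psi(Y)\|^2\le\frac2n\sum_j\varepsilon_j^2\|\tilde\Phi_j(\hat v)-\Phi_j^\perp\|^2+\frac{2\|\mathbf R\|^2}n\sum_i\|\tilde\Phi_i(\hat v)\|^2 .
\]
The contribution of $\mathcal E$ to \eqref{ES} is thus $o_P(1)$. This follows from \eqref{Rbound} and from \eqref{key} with $a_j=\varepsilon_j$ and with $a_j=1$.

In all cases, \eqref{lip} gives $|\hat e(Y^{(j)})-\hat e(Y)|\le C|\varepsilon_j|$, and $\|\xi_n(r)\|\le\sqrt{2\pi}\,|r|$. So the contribution of $\mathcal E^c$ is at most
\[
C\sum_j\big(1+n^{-1}\|\Phi_j^\perp\|^2\big)\,P_X(\mathcal E^c)^{1/2}=O_P(n^{-1}).
\]
This proves the first relation in \eqref{main}.

Since $\hat v\in\mathcal B$, we have $|\hat e-e|\le C\epsilon_n\sqrt n$, where $e$ here is the vector of errors. As $\xi_n(e)=O_P(1)$, it follows that $\|\xi_n(\hat e)\|=o_P(\sqrt n)$. Lemma~\ref{L1}(a) and $\|\Phi\|^2=\pi$ give $n^{-1}\sum_i\hat e_i^2\|\hat\Phi_i\|^2\pto\tau$. The second relation in \eqref{main} now follows from \eqref{UV}.

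\emph{Step 4: consequences.} For every $g$ with $\E(Bg^2)<\infty$, we have $\E(Bg\Phi^\perp)=\E(Bg^\perp\Phi)$. By Lemma~\ref{L1}(b),
\begin{equation}\label{inj}
\E(Bg\Phi^\perp)=0\quad\Longleftrightarrow\quad g\in\mathcal A .
\end{equation}
If $G\equiv0$, then $\Phi^\perp=0$ almost surely, so $\mathcal A$ contains the indicator of every set $A$. Assumption~\ref{A2} then gives $P(X\in A)\le MP(X\in A)^2$ for all $A$. This is impossible for a law without atoms.

Part (a) follows from \eqref{main} by continuous mapping. Part (b) follows from $nT_n-\|D_n\|^2=2\langle D_n,G_n+o_P(1)\rangle+O_P(1)$.

For (c), suppose that $nT_n/s_n\dto N(0,1)$. By \eqref{main}, $P(nT_n<-\tau-1)\to0$. The normal law is unbounded below, so $s_n\to0$. Hence $nT_n\pto0$ and $\|G_n+D_n\|\pto\sqrt\tau$.

The maps $g\mapsto\|g+D\|$ are 1-Lipschitz for all $D$. The conditional central limit theorem therefore gives $\|G+D_n\|\pto\sqrt\tau$, with $G$ independent of the curves. Condition on all principal coordinates of $G$ except the first, whose variance $\omega_1$ is positive. This shows that
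\[
\sup_DP\big(\big|\|G+D\|^2-\tau\big|\le t\big)\le C\sqrt{t/\omega_1},\qquad t>0,
\]
which is a contradiction. \qed

\subsection{Proofs of Theorem~\ref{T2} and the corollaries}

\begin{proof}[Proof of Theorem~\ref{T2}]
Work on $\mathcal E$, and write $\mathsf A$, $\mathbf B$, $\mathbf H$, $\tilde\Phi_j$ for the values at $v=0$. Put $R_i(t)=F(\eta_i+t)-F(\eta_i)-B_it$ and $\hat R_i=R_i(\langle w_i,\hat v\rangle)$. The score equation reads $\mathsf A\hat v=\sum_i(e_i-\hat R_i)w_i-s_0$. Also $\hat e_i=e_i-\hat R_i-B_i\langle w_i,\hat v\rangle$. By \eqref{adj},
\begin{equation}\label{exact}
\xi_n(\hat e)=n^{-1/2}\sum_je_j\tilde\Phi_j+\{\mathsf C-\mathsf L(0)\}s_0-n^{-1/2}\sum_j\hat R_j\tilde\Phi_j .
\end{equation}
The first term is $G_n+o_P(1)$, by \eqref{key} and a conditional variance computation. The second is $\mathsf Cs_0+o_P(\sqrt n\,a_\lambda)$. Here $\mathsf Cs_0$ is the first term of \eqref{drift}, and it is $O(\sqrt n\,a_\lambda)$. It remains to treat the third term.

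Let $v_1=\mathsf A^{-1}s_e$, which lies in $\mathcal B$, and let $\Delta_i=\langle w_i,v_1\rangle=\sum_jH_{ij}e_j$. Given the curves, $\Delta_i$ is sub-Gaussian with variance proxy at most $C\|w_i\|^2$. By Lemma~\ref{L2}(a) and the definition of $\Omega_n$,
\begin{equation}\label{l4}
\sum_i\Delta_i^4=O_P(d_\lambda^2/n),\qquad \max_i|\Delta_i|\pto0 .
\end{equation}
We have $\mathcal G(v_1)-\mathcal G(\hat v)=s_0+\sum_iR_i(\Delta_i)w_i$. Strong convexity and \eqref{l4} give
\begin{equation}\label{v1}
\|\hat v-v_1\|\le2\|s_0\|+C\Big(\sum_i\Delta_i^4\Big)^{1/2}=O_P(\kappa_n).
\end{equation}

Put $\Delta_i'=\langle w_i,\hat v-v_1\rangle$ and $c_i=\min\{(|\Delta_i|+|\Delta_i'|)^2,1\}$. Since $|R_i'(t)|\le C\min(|t|,1)$,
\[
\big|\hat R_i-\tfrac12F''(\eta_i)\Delta_i^2\big|\le Cc_i^{1/2}|\Delta_i'|+C|\Delta_i|^3 .
\]
Both $v_1$ and $\hat v$ lie in $\mathcal B$, so $n^{-1}\sum_ic_i\le C\epsilon_n^2$. Lemma~\ref{L3}(b) and \eqref{v1} give $\sum_ic_i\Delta_i'^2=o_P(\kappa_n^2)$. By \eqref{l4}, $\sum_i\Delta_i^6=o_P(\kappa_n^2)$. The Cauchy--Schwarz inequality and \eqref{key} now yield
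\[
n^{-1/2}\sum_j\hat R_j\tilde\Phi_j=\tfrac12Q_n(\Phi^\perp)+o_P(\kappa_n),\qquad Q_n(g)=n^{-1/2}\sum_jF''(\eta_j)\Delta_j^2\,g(X_j).
\]

Let $\bar Q_n(g)=n^{-1/2}\E[F''\{\eta_0(X)\}q_\lambda g(X)]$. Since $\|\Gamma\|\le C$, we have $\E q_\lambda^2\le Cd_\lambda^2$. Together with \eqref{l4}, this gives
\[
\|Q_n(g)\|\le O_P(d_\lambda/\sqrt n)(P_n\|g\|^2)^{1/2},\qquad \|\bar Q_n(g)\|\le C(d_\lambda/\sqrt n)(\E\|g\|^2)^{1/2},
\]
where the $O_P$ factor does not depend on $g$. We may approximate $\Phi^\perp$ in mean square by bounded functions with finitely many nonzero coordinates. It is therefore enough to show that $Q_n(g)=\bar Q_n(g)+o_P(d_\lambda/\sqrt n)+o_P(1)$ for bounded scalar $g$.

For such $g$, $Q_n(g)=n^{-1/2}e^\top\mathbf Me$ with $\mathbf M=\mathbf H\,\mathrm{diag}\{F''(\eta_j)g(X_j)\}\,\mathbf H$. Its conditional variance is at most
\[
C\|\mathbf M\|_{\HS}^2/n\le C\,\tr(\mathbf H)/n=O_P(d_\lambda/n)=o_P(1).
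\]
Its conditional mean is
\[
n^{-3/2}\sum_jF''(\eta_j)g(X_j)\langle z_j,\mathsf A^{-1}\hat\Gamma\mathsf A^{-1}z_j\rangle,\qquad \hat\Gamma=\sum_i\E_X(e_i^2)\,w_i\otimes w_i .
\]
By Lemma~\ref{L3}, $\|\mathsf A^{-1}\hat\Gamma\mathsf A^{-1}-\Gamma\|\pto0$. Replacing this operator by $\Gamma$ therefore costs $o_P(d_\lambda/\sqrt n)$. Replacing the resulting sample average by its expectation costs $O_P(d_\lambda/n)$. Comparing \eqref{exact} with \eqref{main} proves \eqref{drift}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
By Lemma~\ref{L2}(b), $\sqrt n\,a_\lambda\to0$ and $d_\lambda=o(n^{1/3})$. So $\kappa_n\to0$, and Lemma~\ref{L2}(c) gives Assumption~\ref{A3}. Whenever $\kappa_n\to0$, Theorem~\ref{T2} gives $D_n\pto0$. Apply Theorem~\ref{T1}(a) and expand $G$ in its principal components.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C2}]
The eigenvalues of $\mathsf V$ are of order $\min(1,j^{-2k}/\lambda)$, so $\tr(\mathsf V^2)\asymp d_\lambda\asymp1/h$. By Lemma~\ref{L2}, Assumption~\ref{A3} holds and $\sqrt n\,a_\lambda\to0$.

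Here $\E(e^2\mid X)=B$, so $q_\lambda=\langle z,\mathsf Vz\rangle$ and $\E(Bq_\lambda)=\tr(\mathsf V^2)$. The element $z$ is Gaussian, with covariance of bounded norm. The Gaussian Poincar\'e inequality gives $\mathrm{Var}(q_\lambda)\le C\,\E\|\mathsf Vz\|^2\le Cd_\lambda$. It follows that $\E\{q_\lambda-\tr(\mathsf V^2)/\E B\}^2\le Cd_\lambda$. Theorem~\ref{T2} then gives
\[
D_n=c_n\{u+o_P(1)\}+o_P(1).
\]

For the logistic function, $F''(\eta_0)=Bg$ with $g=1-2F(\eta_0)$. The variable $g$ is bounded and nondegenerate, whereas every element of $\mathcal A$ is Gaussian. So $g\notin\mathcal A$, and $u\ne0$ by \eqref{inj}. Also $\E(Bg\langle\Phi^\perp,u\rangle)=-2\|u\|^2\E B\ne0$, so the variance in Theorem~\ref{T1}(b) is positive.

Parts (b) and (c), and sufficiency in (a), now follow from Theorem~\ref{T1}. If $nh^2\not\to\infty$, then along a subsequence $c_n$ tends to a limit in $(0,\infty]$. Along it, $nT_n$ either diverges or has a limit law whose mean exceeds that of $\|G\|^2-\tau$. This proves necessity in (a).
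\end{proof}

\subsection{Proof of Theorem~\ref{T3}}

(a) The normal equations for $\theta^*$ give $e^*=\{I-\mathbf B(\hat v)\mathbf H(\hat v)\}(\varsigma_j\hat e_j)_{j\le n}$. By \eqref{adj},
\[
\xi_n(e^*)=n^{-1/2}\sum_j\varsigma_j\hat e_j\tilde\Phi_j(\hat v).
\]
We have $\max_j|\hat e_j-e_j|=O_P(1)$. This is clear when $F$ is bounded, and it follows from \eqref{l4} and \eqref{v1} when $\kappa_n=O(1)$. Since also $n^{-1}|\hat e-e|^2\pto0$, truncating $\|\Phi^\perp_j\|$ shows that $n^{-1}\sum_j(\hat e_j-e_j)^2\|\Phi_j^\perp\|^2\pto0$. Together with \eqref{key} for $a_j=1$ and $a_j=e_j$, this gives
\[
\frac1n\sum_j\|\hat e_j\tilde\Phi_j(\hat v)-e_j\Phi_j^\perp\|^2\pto0 .
\]
Hence $\xi_n(e^*)=n^{-1/2}\sum_j\varsigma_je_j\Phi_j^\perp+o_P(1)$. By the conditional central limit theorem, its law given the data converges in probability to that of $G$.

Next, $n^{-1}\sum_i(e_i^*-\varsigma_i\hat e_i)^2\le Cn^{-1}\|\sum_j\varsigma_j\hat e_jw_j\|^2$. Given the data, the right side has mean at most $C\bar w^2|\hat e|^2/n\pto0$. So \eqref{UV} gives $nT_n^*=\|\xi_n(e^*)\|^2-\tau+o_P(1)$, which proves the first claim.

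The distribution function of $\|G\|^2$ is continuous and strictly increasing on $(0,\infty)$. Hence the critical value for $nT_n$ converges in probability to $t_\gamma-\tau$. The limits of the rejection probability follow from \eqref{main}.

For $D\ne0$, write
\[
\|G+D\|^2=\sum_j(\omega_j^{1/2}N_j+D_j)^2+\|D_0\|^2,
\]
where the $N_j$ are independent standard normal and $D_0$ is the component of $D$ in the kernel of the covariance. A nonzero $D_j$ makes the $j$th term strictly stochastically larger, and a nonzero $D_0$ shifts the sum upward. The remaining terms are arbitrarily small with positive probability when $D=0$. Thus $\varpi(D)>\gamma$.

(b) Under $H_0$, the log-likelihood ratio of the local alternative is
\[
\phi^{-1}\Big\{n^{-1/2}\sum_i\delta(X_i)e_i-\tfrac12\E(B\delta^2)\Big\}+o_P(1),
\]
and $\E(e^2\mid X)=\phi B$. The alternatives are therefore contiguous to the null. So \eqref{main}, the convergence $D_n\pto0$ and the convergence of the critical value all persist. By Le Cam's third lemma, $G_n\dto G+\E(B\delta\Phi^\perp)$ under the alternatives. The last assertion follows from \eqref{inj} and part (a). \qed

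\end{document}
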